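\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\newcommand{\W}{\mathcal W_2}
\newcommand{\eps}{\varepsilon_{\mathcal W_2}}
\newcommand{\Cw}{\mathcal C_w}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FIN}{\hfill$\bullet$\medskip}
\newcommand{\Proof}[1]{\medskip\noindent\textbf{#1.}}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemm}[Prop]{Lemma}
\newtheorem{Theo}[Prop]{Theorem}
\newtheorem{Coro}[Prop]{Corollary}

\title{The resolution limit of the Wasserstein index\\ of almost stochastic order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The index $\eps(F,G)$ is the fraction of $\W^2(F,G)$ that goes against the stochastic order $F\leq_{st}G$. We determine how close two laws can be before this fraction can no longer be learned from samples of size $n$. For classes of light-tailed laws defined by a bound on the derivative of the quantile function, we find the minimax risk up to constants, jointly in $n$ and in a small lower bound $\delta$ for $\W(F,G)$. For densities $e^{-V}$ with $|V''-1|\leq\eta$, for any fixed $\eta\in(0,1)$, uniformly consistent estimation is possible if and only if $n\delta^2/\log\log\log n\to\infty$. The corresponding scale for the empirical index is $\log\log n$. In the same class, certifying almost stochastic order takes, in the worst case, a difference of means of order $\sqrt{\log\log\log n/n}$ if the alternative allows a small fixed violation, and of order $n^{-1/2}$ if it allows none.
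\end{abstract}

\section{Introduction}

Consider two distinct distribution functions (d.f.'s) $F$ and $G$ with finite second moments and quantile functions $F^{-1}$ and $G^{-1}$. The stochastic order $F\leq_{st}G$ means that $F^{-1}\leq G^{-1}$. The squared $L_2$-Wasserstein distance splits into a part that contradicts this inequality and a part that agrees with it,
$$\W^2(F,G)=S^++S^-,\qquad S^\pm=S^\pm(F,G):=\int_0^1(F^{-1}(t)-G^{-1}(t))_\pm^2\,dt .$$
Del Barrio, Cuesta-Albertos and Matr\'an \cite{BCM} showed that $S^+/2$ is the squared transportation distance from $(F,G)$ to the set of ordered pairs, and introduced the index
$$\eps(F,G)=S^+/\W^2(F,G).$$
Exact dominance cannot be established from data, so they proposed to establish \emph{almost} stochastic order by rejecting
\begin{equation}\label{null}
H_0:\ \eps(F,G)\geq\varepsilon_0 .
\end{equation}
Their test rests on a central limit theorem for the empirical index $\eps(F_n,G_m)$, for fixed $F\ne G$ with bounded convex supports. It has since been adopted for comparing machine learning models \cite{Dror}. Limit theorems for a fixed pair are now available for transportation costs with unbounded supports (see \cite{BFK} and the survey \cite{Survey}), for a multivariate index \cite{Rioux}, and for the $L_1$ index of Leshno and Levy \cite{LL} (see \cite{Baillo}).

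Such theorems do not say how far apart $F$ and $G$ must be. The question matters here because the index is a quotient that has no limit as $G$ approaches $F$. It is observed in \cite{BCM} that $\eps(N(0,1),N(\mu,\sigma^2))$ depends only on the direction of $(\mu,\sigma-1)$, and the nonparametric test is compared there, by simulation, with a benchmark that assumes normality. The benchmark recovers the index as soon as $n\W^2\to\infty$. We ask whether a procedure that does not assume normality can do the same.

It cannot, and the loss can be computed. Even among smooth, strongly log-concave densities arbitrarily close to the normal one, the index is resolved exactly when
$$n\W^2\gg\log\log\log n .$$
The empirical index does not reach this limit, but a corrected estimator does. This is a particular case of Theorem \ref{estimation}, which gives the minimax risk, with no logarithmic gap, for a scale of classes with exponential or lighter tails. Theorem \ref{testing} gives the sharp separation rate for testing (\ref{null}). That rate depends on whether the true pair is exactly or only almost ordered.

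The $\log\log n$ behind the failure of the empirical index is well known: it is the order of $n\W^2(F_n,F)$ for normal samples \cite{BGU,BL,BF}. Those results concern the empirical measure and do not restrict other estimators. The closest minimax results that we know are those of Kato and Wang \cite{KW}, who estimate the distance itself under a vanishing separation. They work with arbitrary laws on a fixed ball, where the empirical estimator is optimal up to logarithms. We know of no published minimax bounds for the index.

Our tools come from the estimation of nonsmooth functionals. Priors with matching moments and unbiased estimation of smooth approximations go back to Lepski, Nemirovski and Spokoiny \cite{LNS} and Cai and Low \cite{CL}; see also \cite{JHW} for discrete laws. One-sided moment matching is due to Juditsky and Nemirovski \cite{JN}. The exponent $3$ that appears below also appears in the lower bound of Blanchard, Carpentier and Gutzeit \cite[Theorem 3.6]{BCG} for the squared separation from a Gaussian orthant, where it is not matched by an upper bound. What is specific to the present problem is that a high-dimensional problem of this kind is hidden in the tails of a smooth univariate law. To match it from above we need a distribution-free correction that works at all quantile levels at once.

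Section 2 states the results and specializes them to the neighborhood of the normal law. The construction of the estimators and all proofs are in the Appendix.

\section{Main results}

We observe independent samples $X_1,\dots,X_n$ from $F$ and $Y_1,\dots,Y_m$ from $G$, with $4\leq n\leq m$. The case $m<n$ reduces to this one on replacing $(X,Y)$ by $(-Y,-X)$.

Fix a nonincreasing function $w:[1,\infty)\to(0,\infty)$ such that $xw(x)$ is nondecreasing, and put
$$\lambda(t)=\log\frac1{t(1-t)},\qquad h(t)=\frac{w(\lambda(t))}{t(1-t)},\qquad 0<t<1 .$$
Let $\Cw$ be the class of d.f.'s whose quantile function is locally absolutely continuous, with $(F^{-1})'\leq h$ a.e. These laws are $w(1)$-Lipschitz images of the logistic law, so their variances are uniformly bounded. The choice $w(x)=Lx^{1/\beta-1}$, $\beta\geq1$, corresponds to tails of type $\exp(-|x|^\beta)$. For the lower bounds we fix any \emph{reference law} $F_0\in\Cw$, by which we mean that
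$$c_0h\leq(F_0^{-1})'\leq h/2\quad\mbox{a.e., for some }c_0>0 .$$
Throughout, $c$ and $C$ are positive constants that may depend on $w$, $c_0$ and the other fixed parameters of a statement, but not on $n$, $m$, $\delta$, $F$ or $G$. The symbol $\asymp$ denotes equality up to such constants.

Three sequences govern the problem:
$$\rho_{n,r}=\int_1^{\log n}\frac{w^2(x)}{\log^r(1+x)}\,dx,\qquad r=0,1,3 .$$
They satisfy $c\leq\rho_{n,3}\leq C\rho_{n,1}$ and $\rho_{n,1}\leq C\rho_{n,0}$. We also write
$$\mathcal R_{n,r}(\delta)=\min\Big\{1,\ \frac1{\sqrt n\,\delta}+\frac{\rho_{n,r}}{n\delta^2}\Big\}.$$

\begin{Theo}\label{estimation}
{\em a)} There is an estimator $\hat\varepsilon$, whose definition does not involve $w$, such that for all distinct $F,G\in\Cw$
$$E|\hat\varepsilon-\eps(F,G)|\leq C\,\mathcal R_{n,1}(\W(F,G)).$$
{\em b)} There are $n_0$ and $\delta_0>0$ such that, for $n\geq n_0$ and $0<\delta\leq\delta_0$, every estimator $\tilde\varepsilon$ satisfies
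$$\sup_{F\in\Cw:\ \W(F,F_0)\geq\delta}E|\tilde\varepsilon-\eps(F,F_0)|\geq c\,\mathcal R_{n,1}(\delta),$$
even if it is known that $G=F_0$.
\end{Theo}

In particular, the parametric risk $\min\{1,(\sqrt n\delta)^{-1}\}$ is attainable over $\Cw$, uniformly in $\delta\leq\delta_0$, if and only if $\int_1^\infty w^2(x)/\log(1+x)\,dx<\infty$.

We turn to testing. A test has level $\alpha$ if it rejects with probability at most $\alpha$ at every pair in $\Cw$ that satisfies (\ref{null}). We measure the size of the effect by the difference of means, $\Delta(F,G)=EY_1-EX_1$, which is at most $\W(F,G)$.

\begin{Theo}\label{testing}
Fix $0<\alpha<1/2$ and $0\leq\varepsilon_1<\varepsilon_0<1$. Set $r=1$ if $\varepsilon_1>0$ and $r=3$ if $\varepsilon_1=0$.

{\em a)} There is a level $\alpha$ test, with critical values depending on $w$, that has power at least $1-\alpha$ at all $F,G\in\Cw$ such that
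$$\eps(F,G)\leq\varepsilon_1,\qquad \Delta(F,G)\geq C\sqrt{\rho_{n,r}/n}.$$
If $\varepsilon_1>0$, then $\Delta$ can be replaced by $\W$ here.

{\em b)} For every $\alpha'>\alpha$ there is $c>0$ such that, for large $n$, every level $\alpha$ test has power less than $\alpha'$ at some pair $(F,F_0)$ with $F\in\Cw$ and
$$\eps(F,F_0)\leq\varepsilon_1,\qquad \Delta(F,F_0)\geq c\sqrt{\rho_{n,r}/n}.$$
If $\rho_{n,r}\to\infty$, then $c$ does not depend on $\alpha'$.
\end{Theo}

Part b) allows $\varepsilon_1=0.01$ and $\varepsilon_0=0.99$. Thus, below the threshold, one cannot even tell which of the two laws almost dominates the other. The remaining sequence, $\rho_{n,0}$, describes the empirical index.

\begin{Prop}\label{plugin}
Let $m=n$, and let $F_n,G_n$ be the sample d.f.'s. For distinct $F,G\in\Cw$,
$$E|\eps(F_n,G_n)-\eps(F,G)|\leq C\,\mathcal R_{n,0}(\W(F,G)).$$
If $\rho_{n,0}\to\infty$, $F=F_0$ and $G$ varies with $n$ so that $n\W^2(F_0,G)=o(\rho_{n,0})$, then $\eps(F_n,G_n)\to1/2$ in probability.
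\end{Prop}

The test of \cite{BCM} can reject, at a level below $1/2$, only when the empirical index is less than $\varepsilon_0$. For $\varepsilon_0<1/2$ its power therefore tends to zero in the last regime, however the variance is estimated.

Table \ref{rates} lists the three thresholds. Normal tails are the critical case, and for them the lower bounds hold in a much smaller class than $\Cw$. We write $\Phi$ for the standard normal d.f.

\begin{table}[ht]
\caption{\label{rates}Order of $n$ times the squared critical separation, for $w(x)=Lx^{1/\beta-1}$.}
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\beta>2$ & $\beta=2$ & $1\leq\beta<2$\\
\hline
Empirical index & $1$ & $\log\log n$ & $(\log n)^{2/\beta-1}$\\
Best estimator; best test, $\varepsilon_1>0$ & $1$ & $\log\log\log n$ & $(\log n)^{2/\beta-1}/\log\log n$\\
Best test, $\varepsilon_1=0$ (separation in $\Delta$) & $1$ & $1$ & $(\log n)^{2/\beta-1}/(\log\log n)^3$\\
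\hline
\end{tabular}
\end{center}
\end{table}

\begin{Coro}\label{normal}
Fix $0<\eta<1$, and let $\mathcal N_\eta$ be the class of laws with a $C^\infty$ density $e^{-V}$ such that $|V''-1|\leq\eta$. For large $n$, Theorems \ref{estimation} and \ref{testing} hold with $\Cw$, $F_0$, $\rho_{n,1}$ and $\rho_{n,3}$ replaced by $\mathcal N_\eta$, $\Phi$, $\log\log\log n$ and $1$. In particular, the index can be estimated uniformly consistently over the pairs in $\mathcal N_\eta$ at distance at least $\delta_n$ if and only if
$$\frac{n\delta_n^2}{\log\log\log n}\to\infty .$$
\end{Coro}

For example, take $m=n$, $\varepsilon_0<1/2$, $F=N(0,1)$ and $G=N(\mu_n,1)$, with $\sqrt n\mu_n\to\infty$ and $n\mu_n^2=o(\log\log n)$. The power of the test of \cite{BCM} tends to $0$, while the test of Theorem \ref{testing} with $\varepsilon_1=0$ eventually has power at least $1-\alpha$. These are statements about orders of magnitude. We have not optimized the constants and claim no numerical gain at moderate sample sizes.

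The proofs start from the classical identity (cf.\ \cite[Section 2]{BL})
\begin{equation}\label{double}
S^+(F,G)=2\iint_{y<x}(G(y)-F(x))_+\,dx\,dy ,
\end{equation}
obtained by integrating $(a-b)_+^2=2\iint 1\{b\leq y<x<a\}\,dx\,dy$ at $a=F^{-1}(t)$, $b=G^{-1}(t)$. Informally, the quantile levels near $2^{-j}$ behave like one Gaussian coordinate of variance $w^2(j)/n$, for $j$ up to about $\log n$. The kink of the positive part turns each of these variances into a bias, and the biases add up to $\rho_{n,0}/n$. By pooling $j$ coordinates one can recover about $\log j$ moments of the signal, and no more. This divides the $j$-th bias by $\log j$, or by $\log^3j$ if an error of one sign is harmless. For the normal law $w^2(j)\asymp1/j$, and the triple logarithm is the sum of $1/(j\log j)$ over $2\leq j\leq\log n$.

\section{Appendix}

We first construct the estimators and bound their bias and variance. They use only $Y_1,\dots,Y_n$ from the second sample. We begin with a correction of the positive part in a Gaussian shift model. Let $Z$ be standard normal and, for $r\in\{0,1,3\}$ and $\tau\geq1$, let
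$$d_\tau(u)=\tau^{-r}(1+\tau^r|u|)^{-4}.$$

\begin{Lemm}\label{filters}
For each $r\in\{0,1,3\}$ there are functions $\gamma_k$, $k=1,2,\dots$, equal to zero when $r=0$, with
\begin{equation}\label{gammabound}
|\gamma_k(u)|\leq Ce^{4k^2}(1+|u|)^{-8},\qquad \operatorname{Lip}(\gamma_k)\leq Ce^{4k^2},
\end{equation}
such that $e_k(u):=E[(u+Z)_++\gamma_k(u+Z)]-u_+$ has the following properties. If $r\in\{0,1\}$, then $|e_k|\leq Cd_k$ on $\mathbb R$. If $r=3$, then $e_k\geq-Cd_k$ on $\mathbb R$ and $e_k\leq Cd_k$ on $(-\infty,0]$.
\end{Lemm}

\Proof{Proof} For $r=0$ we have $e_k(u)=E(Z-|u|)_+$, and the claim is clear.

Fix an even $C^\infty$ function $\chi\geq0$ that equals $1$ on a neighborhood of $[-1,1]$ and vanishes outside $[-2,2]$. Let $K_a$ and $J_k$ be the functions with Fourier transforms $\chi(\omega/a)$ and $\chi(\omega/k)e^{\omega^2/2}$. They are even Schwartz functions with integral $1$, and $EJ_k(u+Z)=K_k(u)=kK_1(ku)$. Integration by parts in the inversion formula gives
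$$|J_k(u)|+|J_k'(u)|\leq Ce^{3k^2}(1+|u|)^{-10}.$$
Write $g(u)=u_+$. For an even Schwartz function $J$ with integral $1$,
$$(g*J-g)(u)=\int_{|u|}^\infty(v-|u|)J(v)\,dv .$$
For $r=1$ take $\gamma_k=g*J_k-g$. Then (\ref{gammabound}) holds, and $e_k(u)=(g*K_k-g)(u)=k^{-1}e_1(ku)$ with $e_1$ rapidly decreasing, as required.

For $r=3$, with $\operatorname{sinc}x=x^{-1}\sin x$, put
$$T_k(u)=\int_{-\infty}^{u-1/2}K_{k/2}(v)\,dv,\qquad B_k(u)=\operatorname{sinc}^{10}\Big(\frac k{20}\sqrt{u(u-k)}\Big).$$
The function $B_k$ is entire, of exponential type $k/2$, and square integrable on $\mathbb R$. By the Paley--Wiener theorem its spectrum (the support of its Fourier transform) lies in $[-k/2,k/2]$. Since $1\leq x^{-1}\sinh x\leq e^x$ for $x>0$, we have $0\leq B_k\leq e^{k^2/4}$ on $\mathbb R$ and $B_k\geq1$ on $[0,1]$. For $u<0$ we have $u(u-k)\geq k|u|$, so that $B_k(u)\leq C(1+k^3|u|)^{-5}$ and $|u|B_k(u)\leq Cd_k(u)$.

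Fix a Schwartz function $\Theta\geq0$ with spectrum in $[-1/2,1/2]$ and $\Theta\geq1+\|K_1\|_1$ on $[0,1]$. A multiple of $K_a^2$ with $a$ small will do. Define
$$P_k(u)=u\,\big(T_k(u)+\Theta(u)B_k(u)\big),\qquad \gamma_k=P_k*J_k-g .$$
The tempered distribution $P_k$ has spectrum in $[-k,k]$. Hence $P_k*K_k=P_k$ and $e_k=P_k-g$. On $[0,1]$ we have $e_k\geq0$, because $|T_k|\leq\|K_1\|_1$. Outside $[0,1]$,
$$|uT_k(u)-u_+|\leq C|u|\,(k|u-1/2|)^{-15}\leq Ck^{-15}(1+|u|)^{-14}\leq Cd_k(u).$$
This proves both claims on $e_k$, and also $|e_k(u)|\leq Ce^{k^2/4}(1+|u|)^{-8}$. Finally, (\ref{gammabound}) follows from $\gamma_k=e_k*J_k+(g*J_k-g)$. \FIN

We extend $\gamma_k$ and $e_k$ to real indices $\tau\geq1$ by linear interpolation. The bounds for $e_\tau$ in terms of $d_\tau$ remain true.

To pass from Gaussian to binomial observations we use the arcsine transformation. For $p\in[0,1]$ let
$$z(p)=\sqrt{2n}\arcsin\sqrt p,\qquad \zeta(p)=\sqrt{2np(1-p)},$$
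and for $p\in(0,1)$ let $s(p)=\log(p/(1-p))$. Then
\begin{equation}\label{coordinates}
n\,dp=\zeta\,dz,\qquad \Big|\frac{d\zeta}{dz}\Big|\leq1,\qquad ds=\frac{dp}{p(1-p)}=\frac{2\,dz}\zeta .
\end{equation}
For $0\leq\kappa\leq\sqrt{n/2}$ define
$$\Lambda(\kappa)=\min\Big\{\log n,\log\frac{2n}{\kappa^2}\Big\},\quad \tau(\kappa)=\Big(1+\frac{\log\Lambda(\kappa)}{32}\Big)^{1/2},\quad \Psi(\kappa,u)=\kappa\,\gamma_{\tau(\kappa)}(u).$$
The function $\Lambda$ is $2$-Lipschitz, $\Lambda\geq\log4>1$, and $\kappa|\tau'(\kappa)|\leq1$. Since $e^{4(\tau+1)^2}\leq Ce^{8\tau^2}\leq C\Lambda^{1/4}$, (\ref{gammabound}) gives
\begin{equation}\label{Psibound}
|\Psi(\kappa,u)|\leq\frac{C\Lambda(\kappa)^{1/4}\kappa}{(1+|u|)^8},\qquad |\partial_u\Psi|\leq C\Lambda(\kappa)^{1/4}\kappa,\qquad |\partial_\kappa\Psi|\leq C\Lambda(\kappa)^{1/4}.
\end{equation}
For each $r\in\{0,1,3\}$ our estimator of $S^+$ is
$$\hat S_r=S^+(F_n,G_n)+\frac2n\iint_{y<x}\Psi\Big(\zeta(F_n(x))\wedge\zeta(G_n(y)),\ z(G_n(y))-z(F_n(x))\Big)\,dx\,dy .$$
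The integrand is a step function with bounded support, and $\hat S_0=S^+(F_n,G_n)$.

We may assume that $X_i=F^{-1}(U_i)$ and $Y_i=G^{-1}(U_i')$ with independent uniform variables $U_i,U'_i$. Given $p,q\in[0,1]$, let $\hat p$ be the proportion of the $U_i$ in $[0,p]$, and $\hat q$ that of the $U_i'$ in $[0,q]$. Write
$$\kappa=\zeta(p)\wedge\zeta(q),\qquad D=z(q)-z(p),\qquad \tau=\tau(\kappa),$$
and let $\hat\kappa,\hat D$ be the values of $\kappa,D$ at $(\hat p,\hat q)$. Put $\iota=1$ if $q\leq p$ and $\iota=-1$ otherwise, and
$$\xi(p,q)=\xi_0+\Psi(\hat\kappa,\hat D),\qquad \xi_0=n\,(\iota(\hat q-\hat p))_+ .$$
Note that $\xi=0$ a.s.\ when $p$ or $q$ belongs to $\{0,1\}$. By (\ref{double}),
\begin{equation}\label{decomposition}
\hat S_r-S^+=\ell_n+\frac2n\iint_{y<x}\xi(F(x),G(y))\,dx\,dy ,
\end{equation}
where $\ell_n$ is the centered linear statistic
$$\ell_n=2\iint_{y<x,\ G(y)>F(x)}\big[(G_n(y)-G(y))-(F_n(x)-F(x))\big]\,dx\,dy .$$

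\begin{Lemm}\label{binomial}
For all $p,q\in(0,1)$,
\begin{align}
\|\xi(p,q)\|_2&\leq C\Lambda(\kappa)^{1/4}(\kappa+\sqrt\kappa)(1+|D|)^{-8},\label{xinorm}\\
|E\xi(p,q)-\kappa e_\tau(D)|&\leq C\Lambda(\kappa)^{1/4}\sqrt\kappa\,(1+|D|)^{-4}.\label{ximean}
\end{align}
\end{Lemm}

\Proof{Proof} Let $Z_1=z(\hat p)-z(p)$, $Z_2=z(\hat q)-z(q)$ and $R=|Z_1|+|Z_2|$. Then $|\hat D-D|\leq R$ and $|\hat\kappa-\kappa|\leq R$.

If $|z(p')-z(p)|=x$, the Bernoulli laws with parameters $p'$ and $p$ have Hellinger affinity $\cos(x/\sqrt{2n})$. Their Kullback divergence is thus at least $-2\log\cos(x/\sqrt{2n})\geq x^2/(2n)$, and Chernoff's bound gives $P(|Z_i|\geq x)\leq2e^{-x^2/2}$. So $R$ has Gaussian tails, uniformly in $n,p,q$.

By (\ref{coordinates}), $|Z_1-n(\hat p-p)/\zeta(p)|\leq Z_1^2/(2\zeta(p))$. The $L_1$ Berry--Esseen theorem \cite{CGS} bounds the $L_1$-Wasserstein distance $\mathcal W_1$ between a standardized sum of independent variables and $Z$ by a constant times the sum of the third absolute moments of its terms. Therefore $Z_1$ is within $C/\zeta(p)$ of $N(0,1/2)$ in $\mathcal W_1$. The same argument applies to $Z_2$, and by independence
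\begin{equation}\label{W1}
\mathcal W_1\big(\mathcal L(\hat D),\mathcal L(D+Z)\big)\leq C/\kappa .
\end{equation}

On the event $\iota\hat D>0$ we have $|D|+|\hat D|\leq R$, because $\iota D\leq0$. On that event $|\zeta-\kappa|\leq2R$ between $\hat p$ and $\hat q$. Integrating $n\,dp=\zeta\,dz$ we get
\begin{equation}\label{flip}
|\xi_0-\kappa(\iota\hat D)_+|\leq2R^2,\qquad \xi_0\leq(\kappa R+2R^2)\,1\{R\geq|D|\}.
\end{equation}
In particular $\|\xi_0\|_2\leq C(1+\kappa)(1+|D|)^{-16}$.

If $q\leq p$, let $N$ be whichever of $n\hat q$ and $n(1-\hat p)$ has the smaller mean. If $q>p$, choose in the same way between $n\hat p$ and $n(1-\hat q)$. Then $N$ is binomial with mean at most $\kappa^2$, so $EN^2\leq\kappa^2+\kappa^4$. Moreover $\xi_0\leq N$ and $\hat\kappa^2\leq2N$. For $\kappa\leq1$ this gives $\|\xi_0\|_2\leq2\kappa$, and the geometric mean of our two bounds is at most $C\sqrt\kappa(1+|D|)^{-8}$. Hence $\xi_0$ satisfies (\ref{xinorm}) for every $\kappa$. Also $\|\hat\kappa\|_4\leq C(\kappa+\sqrt\kappa)$ and, by (\ref{Psibound}),
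$$|\Psi(\hat\kappa,\hat D)|\leq C\Lambda(\kappa)^{1/4}\,\hat\kappa\,(1+R)^9(1+|D|)^{-8}.$$
H\"older's inequality completes the proof of (\ref{xinorm}).

Next, $e_\tau(D)=E[(\iota(D+Z))_++\gamma_\tau(D+Z)]$. Using (\ref{flip}) and (\ref{Psibound}), and then (\ref{W1}), we obtain
$$E\xi=E[\kappa(\iota\hat D)_++\Psi(\kappa,\hat D)]+O(\Lambda(\kappa)^{1/4})=\kappa e_\tau(D)+O(\Lambda(\kappa)^{1/4}).$$
Since $|e_\tau(D)|\leq C\Lambda(\kappa)^{1/4}(1+|D|)^{-8}$, the left side of (\ref{ximean}) is also bounded by the right side of (\ref{xinorm}). This last bound gives (\ref{ximean}) for $\kappa\leq1$, and the geometric mean of the two gives it for $\kappa\geq1$. \FIN

\begin{Theo}\label{biasvariance}
If $F,G\in\Cw$ and $r\in\{0,1,3\}$, then
$$\Var(\hat S_r)\leq C\Big(\frac{S^+}n+\frac{\rho_{n,3}^2}{n^2}\Big),\qquad E\hat S_r\geq S^+-C\frac{\rho_{n,r}}n .$$
If $r\in\{0,1\}$, or if $r=3$ and $F\leq_{st}G$, then also $E\hat S_r\leq S^++C\rho_{n,r}/n$.
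\end{Theo}

\Proof{Proof} The image under $F$ of Lebesgue measure on $\{0<F<1\}$ is $dF^{-1}(p)\leq h(p)\,dp$, and similarly for $G$. We use this to change variables in integrals of nonnegative functions. The monotonicity assumptions on $w$ give
\begin{align}
w(x')&\leq w(x)(1+|x-x'|),&& x,x'\geq1,\label{wslow}\\
w^2(x)&\leq C\rho_{n,3}\,x^{-1}\log^3(1+x),&& \log4\leq x\leq\log n.\label{wsmall}
\end{align}

\emph{Two integrals.} Put $\Lambda_p=\Lambda(\zeta(p))=\lambda(p)\wedge\log n$ and $w_p=w(\Lambda_p)$. By (\ref{coordinates}) and (\ref{wslow}),
\begin{equation}\label{compare}
h(q)\,dq\leq w_q\,ds(q)=\frac{2w_q\,dz(q)}{\zeta(q)},\qquad
\frac{w_q}{w_p}+\frac{\Lambda(\kappa)}{\Lambda_p}+\frac{1+\zeta(p)}{1+\zeta(q)}\leq C(1+|D|).
\end{equation}
As a function of $z$, $\zeta$ is at least $2/\pi$ times the distance to the ends of the range of $z$. Hence $(1+1/\zeta)^{3/4}$ has a bounded integral on each unit interval, and
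$$\int\zeta(q)^{-3/4}(1+|D|)^{-11/4}\,dz(q)\leq C(1+\zeta(p))^{-3/4}.$$
Now use $\sqrt\kappa\leq(\zeta(p)\zeta(q))^{1/4}$, together with $w_p^2\Lambda_p^{1/4}\leq C\rho_{n,3}\Lambda_p^{-2/3}$, which follows from (\ref{wsmall}). This gives the first of the bounds
\begin{align}
w_p\int\frac{\Lambda(\kappa)^{1/4}\sqrt\kappa}{(1+|D|)^4}\,h(q)\,dq&\leq C\rho_{n,3}\Lambda_p^{-2/3}\min\{\zeta(p)^{1/4},\zeta(p)^{-1/2}\},\label{int1}\\
w_p\int\frac{\Lambda(\kappa)^{1/4}\kappa}{(1+|D|)^4}\,h(q)\,dq&\leq C\rho_{n,3}\Lambda_p^{-2/3}\min\{\zeta(p)^{1/4},1\}.\label{int2}
\end{align}
The second follows from the first if $\zeta(p)\leq1$, and from (\ref{compare}) and $\kappa\leq\zeta(q)$ otherwise. Since $|s|\leq\lambda\leq|s|+\log4$, we have $\zeta\asymp e^{(\log n-|s|)/2}$, and therefore
\begin{equation}\label{int3}
\int\min\{\zeta^{1/4},\zeta^{-1/2}\}\,ds\leq C,\qquad \int\Lambda_p^{-4/3}\min\{\zeta^{1/2},1\}\,ds\leq C .
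\end{equation}

\emph{Bias.} From (\ref{decomposition}), (\ref{ximean}), (\ref{int1}) and (\ref{int3}),
\begin{equation}\label{biasformula}
E\hat S_r-S^+=\frac2n\iint_{y<x}\kappa\,e_\tau(D)\,dx\,dy+O\Big(\frac{\rho_{n,3}}n\Big),
\end{equation}
where $\kappa,\tau,D$ are evaluated at $(F(x),G(y))$. If $F\leq_{st}G$, then $D\leq0$ on $\{y<x\}$. By Lemma \ref{filters}, all the claims on the mean therefore follow from
$$\iint\kappa\,d_\tau(D)\,h(p)h(q)\,dp\,dq\leq C\rho_{n,r}.$$
To prove this, note that the region $\kappa\leq\sqrt2$ contributes at most $C\rho_{n,3}$, by (\ref{int1}) and (\ref{int3}). By symmetry it remains to consider $\sqrt2\leq\zeta(p)\leq\zeta(q)$. There $\lambda(p)\leq\log n$, and $\tau$ depends only on $p$, with $\tau^2\asymp\log(1+\lambda(p))$. By (\ref{compare}) the integral in $q$ is at most $Cw_p\int(1+|u|)d_\tau(u)\,du\leq Cw_p\tau^{-2r}$. We are left with
$$C\int_{\lambda\leq\log n}\frac{w^2(\lambda)}{\log^r(1+\lambda)}\,ds\leq C\rho_{n,r}.$$

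\emph{Variance.} For $U$ uniform, the indicators $1\{U\leq p\}$ and $1\{U\leq p'\}$ have correlation $e^{-|s(p)-s(p')|/2}$. We use this together with Young's inequality in the form
\begin{equation}\label{young}
\iint e^{-|s-s'|/2}A(s)A(s')\,ds\,ds'\leq4\int A^2(s)\,ds .
\end{equation}
The part of $\ell_n$ that depends on the first sample is $-2\int a(x)(F_n(x)-F(x))\,dx$, where $a(x)$ is the length of $\{y<x:G(y)>F(x)\}$. If $p=F(x)\in(0,1)$, then $x=F^{-1}(p)$ by continuity of $F^{-1}$, so $a(x)\leq(F^{-1}(p)-G^{-1}(p))_+$. Applying (\ref{young}) to $A=w(1)\sqrt{p(1-p)}\,(F^{-1}(p)-G^{-1}(p))_+$ bounds the variance of this part by $16w^2(1)S^+/n$. The other part is treated in the same way.

The maximal correlation of two indicators is the absolute value of their correlation. For independent pairs $(V_i,V_i')$, the maximal correlation between the vectors $(V_i)_i$ and $(V'_i)_i$ is the largest of the maximal correlations of the pairs \cite{Wit}. Since $\xi(p,q)$ is a function of the indicators $1\{U_i\leq p\}$ and $1\{U'_i\leq q\}$,
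$$|\operatorname{Cov}(\xi(p,q),\xi(p',q'))|\leq\big(e^{-|s(p)-s(p')|/2}+e^{-|s(q)-s(q')|/2}\big)\,\sigma(p,q)\,\sigma(p',q'),$$
where $\sigma$ is the right side of (\ref{xinorm}), a symmetric function. Apply (\ref{young}) with $A=w_p\int\sigma(p,q)h(q)\,dq$. The variance of the double integral in (\ref{decomposition}) is then at most $8\int A^2ds$, which is at most $C\rho_{n,3}^2$ by (\ref{int1})--(\ref{int3}). \FIN

We now construct the least favorable laws. Fix a nonzero $C^\infty$ function $\psi\geq0$, with compact support in $(1,2)$ and $|\psi'|\leq1$. For $j\geq2$ let $t_j=2^{-j}$ and $I_j=(t_j,2t_j)$. Given a finitely supported sequence $a=(a_j)_{j\geq2}$ with $|a_j|\leq1/5$, put
$$H_a(t)=t+\sum_ja_jt_j\psi(t/t_j),\qquad F_a=H_a\circ F_0 .$$
Then $H_a$ is a d.f.\ on $(0,1)$ that maps each $I_j$ onto itself, and $4/5\leq H_a'\leq6/5$. If $u=H_a(t)$, then $|\lambda(u)-\lambda(t)|\leq|\log(u/t)|\leq\log(5/4)$. Since $h=w(\lambda)e^\lambda$, (\ref{wslow}) gives $h(t)\leq(5/4)^2h(u)$. Thus $(F_a^{-1})'(u)\leq\frac12(5/4)^3h(u)\leq h(u)$, and $F_a\in\Cw$.

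On $I_j$ we have $(F_0^{-1})'\asymp w(j)/t_j$. The contribution of $I_j$ to $\W^2(F_a,F_0)$ is therefore
\begin{equation}\label{block}
S_j(a_j)=\int_{I_j}\big(F_0^{-1}(t)-F_0^{-1}(H_a(t))\big)^2H_a'(t)\,dt\asymp w^2(j)\,t_j\,a_j^2 .
\end{equation}
It goes entirely to $S^+(F_a,F_0)$ if $a_j<0$, and entirely to $S^-(F_a,F_0)$ if $a_j>0$. Similarly, the contribution of $I_j$ to $\Delta(F_a,F_0)=\int(H_a(t)-t)\,dF_0^{-1}(t)$ has the sign of $a_j$ and is of order $w(j)t_j|a_j|$.

The amplitudes will be drawn from two laws that share many moments but carry their second moments on opposite sides of the origin.

\begin{Lemm}\label{moments}
Let $r\in\{1,3\}$, $0<b\leq1/4$ and let $k\geq1$ be an integer. There are laws $\nu_0,\nu_1$ on $[-\sqrt k/4,\sqrt k/4]$, with the same moments up to order $k$, such that, with absolute constants,
$$\int\theta_-^2\,d\nu_0\asymp\int\theta_+^2\,d\nu_1\asymp b^3k^{-r},\qquad \int\theta_+^2\,d\nu_0+\int\theta_-^2\,d\nu_1\leq Cb^4k^{-r}.$$
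If $r=3$, then $\nu_1$ is supported in $[0,\infty)$.
\end{Lemm}

\Proof{Proof} Let $Q_1(y)=\prod_{l=1}^k(1-y^2/l^2)$, $Q_3(y)=\prod_{l=1}^k(1-y/l^2)$ and
$$Q(y)=(y+b)\,y\,(y-b^2)(y-b)(y-1/2)\,Q_r(y).$$
The roots of $Q$ are real and simple. Give each root $y$ the weight $\pi(y)=1/Q'(y)$. By Lagrange interpolation, $\sum_y\pi(y)y^i=0$ for $0\leq i\leq k$. The weights alternate in sign, so $\pi(-b)$ and $\pi(b)$ have opposite signs.

On $[-1/2,1/2]$ we have $Q_r\asymp1$, whence
$$|\pi(\pm b)|\asymp b^{-3},\qquad |\pi(0)|\asymp|\pi(b^2)|\asymp b^{-4},\qquad |\pi(1/2)|\asymp1 .$$
For $1\leq i\leq k$,
$$\prod_{l\leq k,\ l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(k-i)!\,(k+i)!}{2\,(k!)^2}\geq\frac12 .$$
So at each root $y$ of $Q_r$ we have $|Q_r'(y)|\geq1/(2|y|)$ and $|\pi(y)|\leq Cy^{-4}$. It follows that
$$\sum_y|\pi(y)|\asymp b^{-4},\qquad b^2|\pi(\pm b)|\asymp b^{-1},\qquad \sum_{y\ne\pm b}y^2|\pi(y)|\leq C .$$
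The positive and negative parts of $\pi$ have equal mass. Normalize them, calling $\nu_0$ the one that charges $-b$ and $\nu_1$ the other, and rescale by $\theta=y/(4k^{r/2})$. All roots satisfy $|y|\leq k^{(r+1)/2}$, and for $r=3$ the only negative root is $-b$. The claims follow. \FIN

\begin{Lemm}\label{priors}
Let $r\in\{1,3\}$ and $0<\eta<1$, and assume that $\rho_{n,r}\to\infty$. There are numbers $v_n\asymp\rho_{n,r}/n$ and, for large $n$, priors $\Pi_0,\Pi_1$ on $(a_j)_{j\geq4}$ with the following properties. We write $S_*^\pm$ and $\Delta_*$ for the contributions of the blocks $j\geq4$ to $S^\pm(F_a,F_0)$ and $\Delta(F_a,F_0)$.
\begin{itemize}
\item[a)] Under both priors, $a_j=0$ for $j>\frac12\log n$, $|a_j|\leq n^{-0.3}$ and $|\Delta_*|\leq C/\sqrt n$.
\item[b)] $\Pi_0(S_*^+\geq v_n,\ S_*^-\leq\eta v_n)\to1$ and $\Pi_1(S_*^-\geq v_n,\ S_*^+\leq\eta v_n)\to1$. If $r=3$, then $S_*^+=0$ under $\Pi_1$.
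\item[c)] The total variation distance between the two mixtures of $F_a^{\otimes n}$ tends to $0$, uniformly in the common values of $a_2$ and $a_3$.
\end{itemize}
\end{Lemm}

\Proof{Proof} Write $\rho=\rho_{n,r}$, $j_0=\lceil\sqrt\rho\rceil+3$, $j_1=\lfloor\frac12\log n\rfloor$ and $k_j=\lceil2\log_2j\rceil$. Under $\Pi_i$ take $a_j=\theta_j/\sqrt{nt_j}$ for $j_0\leq j\leq j_1$, where the $\theta_j$ are independent and $\theta_j$ has the law $\nu_i$ of Lemma \ref{moments} with $k=k_j$. The other $a_j$, $j\geq4$, are zero, and sums below run over $j_0\leq j\leq j_1$. Part a) follows from $t_{j_1}\geq n^{-0.35}$ and $|\Delta_*|\leq C\sum\sqrt{k_jt_j/n}$.

The integrand defining $\rho$ is bounded and nonincreasing. Its integral over $[1,j_1+1]$ is thus at least $\rho/2$, while that over $[1,j_0]$ is $O(\sqrt\rho)$. Hence $\sum w^2(j)k_j^{-r}\asymp\rho$. By (\ref{wsmall}), under either prior,
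$$\Var\Big(\sum w^2(j)(\theta_j)_\pm^2\Big)\leq\sum w^4(j)k_j^2\leq C\rho^2\sum\frac{\log^8j}{j^2}=o(\rho^2).$$
By (\ref{block}), $nS_*^\pm\asymp\sum w^2(j)(\theta_j)_\mp^2$. Chebyshev's inequality now shows that, with $\Pi_0$-probability tending to $1$, we have $nS_*^+\geq c_1b^3\rho$ and $nS_*^-\leq C_1b^4\rho$, where $c_1$ and $C_1$ do not depend on $b$. The same holds under $\Pi_1$ with the signs exchanged. Fixing $b\leq\eta c_1/C_1$ and $v_n=c_1b^3\rho/n$ gives b).

For c), write $X_i=F_0^{-1}(U_i)$, where now $U_i$ has d.f.\ $H_a$. Condition on the dyadic intervals in which the $U_i$ fall. The law of these labels does not depend on $a$, and given the labels the blocks are independent under both mixtures. Given also $a_j$, the $N_j$ points in $I_j$, divided by $t_j$, have joint density $\prod_l(1+a_j\psi'(u_l))$ on $(1,2)^{N_j}$. Since $\int\psi'=0$, the terms in the expansion of this product are orthogonal. So the squared $L_2$ distance between its two mixtures is
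$$\sum_{i>k_j}\binom{N_j}i\frac{\|\psi'\|_2^{2i}}{(nt_j)^i}\Big(\int\theta^i\,d(\nu_0-\nu_1)\Big)^2 .$$
As $E\binom{N_j}i\leq(nt_j)^i/i!$, its expectation is at most
$$4\sum_{i>k_j}\frac{(k_j/16)^i}{i!}\leq4\sum_{i>k_j}4^{-i}\leq4\cdot4^{-k_j}.$$
The expected conditional total variation distance in block $j$ is therefore at most $2^{-k_j}\leq j^{-2}$. The sum over $j\geq j_0$ tends to $0$. \FIN

\Proof{Proof of Theorem \ref{estimation}} a) Let $\hat S^+=(\hat S_1)_+$, and let $\hat S^-$ be the same statistic with the two samples exchanged. By Theorem \ref{biasvariance},
\begin{equation}\label{errors}
E|\hat S^+-S^+|+E|\hat S^--S^-|\leq C\Big(\frac{\W(F,G)}{\sqrt n}+\frac{\rho_{n,1}}n\Big).
\end{equation}
Put $\hat\varepsilon=\hat S^+/(\hat S^++\hat S^-)$, with $0/0=1/2$. Then $\hat\varepsilon\in[0,1]$ and
$$(\hat\varepsilon-\eps)\,\W^2=\hat\varepsilon\,(S^--\hat S^-)-(1-\hat\varepsilon)(S^+-\hat S^+),$$
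which gives the claim.

b) By (\ref{block}) there is a constant $M$ such that $S_2(M\delta)\geq\delta^2$ for $\delta\leq\delta_0:=1/(10M)$. We always take $a_2=M\delta$, so that $\W(F_a,F_0)\geq\delta$.

First let $a_j=0$ for $j\geq4$, and compare $a_3=-M\delta$ with $a_3=-(1+x)M\delta$, where $x=\min\{1,(M\sqrt n\delta)^{-1}\}$. The $\chi^2$ divergence between the two laws is at most $5/(32n)$. By Pinsker's inequality, the laws of the samples are within $1/2$ in total variation. By (\ref{double}), $S^+(F_a,F_0)$ is a convex function of $a_3$, and it vanishes at $0$. Hence $S_3(-(1+x)M\delta)\geq(1+x)S_3(-M\delta)$. Since $S_3(-M\delta)\asymp S_2(M\delta)$, the two indices differ by at least $cx$. The two-point method gives the lower bound $c\min\{1,(\sqrt n\delta)^{-1}\}$. If $\rho_{n,1}$ is bounded, this is of order $\mathcal R_{n,1}(\delta)$.

Otherwise, take $a_3=0$ and the priors of Lemma \ref{priors} with $r=1$ and $\eta=1/2$. Put $y=v_n/(S_2(M\delta)+3v_n/2)$. With probabilities tending to $1$, uniformly in $\delta$, the index is at least $y$ under $\Pi_0$ and at most $y/2$ under $\Pi_1$. By part c) of the lemma, the probabilities of $\{\tilde\varepsilon\geq3y/4\}$ under the two mixtures differ by $o(1)$. Under one of them the error is thus at least $y/4$ with probability at least $1/2-o(1)$. Since $y\asymp\min\{1,\rho_{n,1}/(n\delta^2)\}$, the two lower bounds together prove b). \FIN

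\Proof{Proof of Theorem \ref{testing}} Write $\rho=\rho_{n,r}$, and recall that $\rho\geq c$.

a) Suppose that $\varepsilon_1>0$. Let $\bar\varepsilon=(\varepsilon_0+\varepsilon_1)/2$, $d=(\varepsilon_0-\varepsilon_1)/2$ and $T=(1-\bar\varepsilon)\hat S^+-\bar\varepsilon\hat S^-$. By (\ref{errors}) and Markov's inequality there is a constant $M$ such that, with probability at least $1-\alpha$,
$$|T-(\eps-\bar\varepsilon)\W^2|\leq\tfrac d2\W^2+M\rho/n .$$
Reject when $T<-M\rho/n$. On this event the test does not reject under (\ref{null}), and it rejects if $\eps\leq\varepsilon_1$ and $\W^2>4M\rho/(dn)$.

Suppose now that $\varepsilon_1=0$. The difference of sample means $\hat\Delta$ has mean $\Delta$ and variance at most $C/n$. Reject when
$$\hat S_3\leq M_1\rho/n\qquad\mbox{and}\qquad\hat\Delta\geq M_3\sqrt{\rho/n}.$$
We choose the constants by Theorem \ref{biasvariance} and Chebyshev's inequality. First take $M_1$ so that the first condition holds with probability at least $1-\alpha/2$ whenever $F\leq_{st}G$. Next take $M_2$ so that it holds with probability at most $\alpha$ whenever $S^+\geq M_2\rho/n$. At the remaining null pairs $\Delta^2\leq S^+/\varepsilon_0\leq M_2\rho/(\varepsilon_0n)$, so for large $M_3$ the second condition holds with probability at most $\alpha$. The test thus has level $\alpha$. Finally, the second condition holds with probability at least $1-\alpha/2$ if $\Delta\geq C\sqrt{\rho/n}$ with $C$ large.

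b) If $\rho$ is bounded, compare $a_2=-x/\sqrt n$ with $a_2=x/\sqrt n$, all other $a_j$ being zero. The indices are $1$ and $0$, the second pair has $\Delta\geq cx/\sqrt n$, and the laws of the samples are within $Cx$ in total variation. It suffices to take $x>0$ small.

If $\rho\to\infty$, apply Lemma \ref{priors} with $\eta$ such that $(1+2\eta)^{-1}\geq\varepsilon_0$, and $\eta\leq\varepsilon_1$ in the case $\varepsilon_1>0$. Take $a_3=0$ and $a_2=c\sqrt{v_n}$, with $c$ so small that $S_2(a_2)\leq\eta v_n$. For large $n$ we then have $\Delta\geq c'\sqrt{\rho/n}$ under both priors. With probability tending to $1$, the index is at least $(1+2\eta)^{-1}\geq\varepsilon_0$ under $\Pi_0$ and at most $\varepsilon_1$ under $\Pi_1$. A level $\alpha$ test therefore has $\Pi_0$-average rejection probability at most $\alpha+o(1)$. By part c) of the lemma the same is true under $\Pi_1$, and the result follows. \FIN

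\Proof{Proof of Proposition \ref{plugin}} The risk bound is proved like Theorem \ref{estimation} a), with $r=0$. For the second claim, first let $F=G=F_0$. In (\ref{biasformula}) we now have $e_\tau(u)=E(Z-|u|)_+>0$. Keep only the region $\zeta(p)\geq3$, $-1<D<0$, where $\kappa\asymp\zeta(q)$ and $w(\lambda(q))\asymp w(\lambda(p))$. Using $(F_0^{-1})'\geq c_0h$, we get
$$nE\hat S_0\geq c\int_{\zeta\geq3}w^2(\lambda)\,ds-C\rho_{n,3}\geq c\rho_{n,0}-C\rho_{n,3}.$$
Since $\rho_{n,0}\to\infty$, we have $\rho_{n,3}=o(\rho_{n,0})$. The variance bound in Theorem \ref{biasvariance} then gives $S^+(F_n,G_n)/E\hat S_0\to1$ in probability. By symmetry the same is true of $S^-(F_n,G_n)$.

For general $G$, generate samples from $G$ and from $F_0$ with the same uniform variables. The expected squared $L_2$ distance between their empirical quantile functions is $\W^2(F_0,G)=o(\rho_{n,0}/n)$. Since $\sqrt{S^\pm}$ are $1$-Lipschitz for this distance, they change by $o_P(\sqrt{\rho_{n,0}/n})$, and the empirical index still tends to $1/2$. \FIN

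\Proof{Proof of Corollary \ref{normal}} Take $w(x)=Lx^{-1/2}$, so that $\rho_{n,1}\asymp\log\log\log n$ and $\rho_{n,3}\asymp1$ for large $n$. Mills' ratio gives $\Phi'(\Phi^{-1}(t))\asymp t(1-t)\sqrt{\lambda(t)}$. By Caffarelli's contraction theorem \cite{Caf}, a law with density $e^{-V}$ and $V''\geq1-\eta$ is the image of $N(0,1)$ under an increasing $(1-\eta)^{-1/2}$-Lipschitz map. So, for $L$ large, $\Phi$ is a reference law and $\mathcal N_\eta\subset\Cw$. This gives the upper bounds.

For the lower bounds we check that the laws $F_a$ used above belong to $\mathcal N_\eta$. Their density with respect to $N(0,1)$ is $1+\sum_ja_j\psi'(\Phi(x)/t_j)$, where the summands have disjoint supports. When $\Phi(x)\in I_j$ we have $|\Phi^{(i)}(x)|/t_j\leq C_i(1+|x|)^i\leq C_ij^{i/2}$. By Lemma \ref{priors} a), each derivative of the logarithm of this density is therefore $O(|a_2|+|a_3|+n^{-1/4})$, uniformly on $\mathbb R$. Hence $F_a\in\mathcal N_\eta$ once $n$ is large and $\delta_0$ is small. The last assertion follows because $\mathcal R_{n,1}(\delta_n)\to0$ if and only if $n\delta_n^2/\rho_{n,1}\to\infty$. \FIN

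\end{document}
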